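# A Direct Proof for Robust Bayes Treatment Choice with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2024) characterize the $\Gamma$-minimax regret rules in a class of partially identified treatment choice problems. Their proof guesses and verifies equilibria of a game against Nature. We give a shorter, self-contained proof that minimizes worst-case regret directly. It rests on the shape of one piecewise linear function and on the Neyman–Pearson inequality. It constructs no least favorable prior and takes no derivative.

The proof covers all four parts of the theorem, including the uniqueness claims and every explicit constant. It also shows that one of the two roots in the last part requires a sign condition, which we supply.

## 1 Introduction

A planner is considering a treatment and has a noisy estimate to go on. Removing the noise would not settle the question, because the estimand only bounds the treatment's effect and the bounds may straddle zero. Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2024, henceforth AMQST) study a planner who puts a symmetric two-point prior on the estimand and guards against every prior on the remaining parameters. Their Theorem 1 describes the rules that minimize her worst-case Bayes regret.

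This paper gives a simpler proof of that theorem. The original argument proposes a least favorable prior for each of two regimes and checks both players' best responses. Uniqueness and necessity then come from the theory of zero-sum games. The explicit rules call for separate calculations involving integration by parts, L'Hôpital's rule, several derivatives, and a quadratic equation. In all, the proof uses seven lemmas of its own and one from Montiel Olea, Qiu, and Stoye (2026).

We use two facts, each proved in a few lines:

- **Worst-case regret is the average of one V-shaped function at two probabilities.** These are the probability of treating at one support point of the prior and the probability of not treating at the other. If some rule puts both at the bottom of the V, then the optimal rules are exactly those that do so.
- **The sum of the two probabilities rises whenever a rule moves pointwise toward the likelihood ratio test.** This comparison does three jobs. It identifies the unique optimum when the bottom of the V is out of reach, it calibrates the piecewise linear rule, and it ranks threshold rules.

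There are two by-products. First, the non-randomized rule in part (iv) of the theorem is the Gaussian random-threshold rule of part (ii), with the noise read off the data. This explains the formula for its weight $t^*$. It also shows that the rule is optimal only if $t^*>0$, a condition missing from the original statement. That correction is our only departure from the theorem's conclusions. Second, the same V-shaped function quickly yields AMQST's ex-post results. We include these for completeness, with a condensed version of the original argument.

The ingredients have clear precedents. The formula for worst-case regret appears in AMQST, who use it to check Nature's best responses and to compare thresholds; we minimize it over all rules. The minimizer of the V-shaped function is the treatment fraction of Manski (2007). His Proposition 2 shows that an unbiased estimator of this fraction attains minimax regret in finite samples, and our proof of part (ii) applies that idea at two parameter values. Describing a rule by its choice probabilities is classical (Ferguson, 1967) and is emphasized under partial identification by Manski (2022). The pointwise comparison is the argument of Neyman and Pearson (1933). The Gaussian-smoothed rule comes from Stoye (2012) and Yata (2021), and the piecewise linear rule from Montiel Olea et al. (2026). AMQST already interpret part (iv) as purification in the sense of Dvoretzky, Wald, and Wolfowitz (1951); we turn that interpretation into the proof. In later work, Aradillas Fernández, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025) approximate the scalar problem numerically, Qiu and Stoye (2026) discuss the limits of guessing and verifying, and Lim and Park (2026) study dynamic consistency. We know of no earlier proof of the theorem other than the original.

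Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A and the two supporting lemmas are in Appendix B.

## 2 Framework

### 2.1 Actions, Regret, and Data

We work in AMQST's setting. An action $a\in[0,1]$ is a probability of treatment. In state $\theta\in\Theta$, welfare is affine in $a$ with slope $U(\theta)$, so regret equals
$$
L(a,\theta)=U(\theta)\big(\mathbf 1\{U(\theta)\ge0\}-a\big)=\max\{U(\theta)(1-a),\,-U(\theta)a\}. \tag{2.1}
$$
The data are $Y\sim N(m(\theta),\Sigma)$ in $\mathbb R^n$, where $\Sigma$ is known and positive definite. We write $\mathbb E_\mu$ for expectation under $N(\mu,\Sigma)$. The identified set for $U(\theta)$ at mean $\mu$ is $I(\mu):=\{U(\theta):\theta\in\Theta,\ m(\theta)=\mu\}$. Its supremum $\overline I(\mu)$ and infimum $\underline I(\mu)$ are assumed finite.

A *rule* is a measurable map $d:\mathbb R^n\to[0,1]$, and it is *non-randomized* if its values lie in $\{0,1\}$. We identify rules that agree almost everywhere (a.e.). Since $L$ is affine in the action, expected regret is
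$$
R(d,\theta):=\mathbb E_{m(\theta)}[L(d(Y),\theta)]=L\big(\mathbb E_{m(\theta)}[d(Y)],\theta\big). \tag{2.2}
$$

### 2.2 An Example

**Example 1.** Let $\Theta=\{(\mu,\mu^*)\in\mathbb R^n\times\mathbb R:|\mu^*-\mu_1|\le k\}$, with $m(\theta)=\mu$ and $U(\theta)=\mu^*$. The first signal estimates the effect in a study population, which differs from the effect in the target population by at most $k$. Thus $I(\mu)=[\mu_1-k,\mu_1+k]$. The case $n=1$ is AMQST's leading example, which they take from Stoye (2012).

### 2.3 Robust Bayes Optimality

Fix $\bar\mu\in m(\Theta)$. Let $\Gamma$ be the set of priors on $\Theta$ under which $m(\theta)$ equals $\bar\mu$ or $-\bar\mu$ with probability $1/2$ each. As in Giacomini and Kitagawa (2021), the conditional priors given $m(\theta)$ are unrestricted. Both criteria below follow Berger (1985).

**Definition 1 (Ex-ante).** A rule is *$\Gamma$-minimax regret ($\Gamma$-MMR) optimal* if it minimizes
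$$
\bar r(d):=\sup_{\pi\in\Gamma}\int R(d,\theta)\,d\pi(\theta).
$$

**Definition 2 (Ex-post).** A rule $d$ is *$\Gamma$-posterior expected regret ($\Gamma$-PER) optimal* if, for every $y$, the action $d(y)$ minimizes
$$
V_y(a):=\sup_{\pi\in\Gamma}\int L(a,\theta)\,d\pi(\theta\mid Y=y).
$$

When randomization is ruled out, actions are restricted to $\{0,1\}$ in both definitions.

## 3 Main Results

We maintain the assumption that AMQST adopt from Yata (2021), although convexity is never used.

**Assumption 1.** The maps $m$ and $U$ are linear, and $\Theta$ is a nonempty convex set with $\Theta=-\Theta$.

Write $u:=\overline I(\bar\mu)$ and $\ell:=\underline I(\bar\mu)$, and impose AMQST's normalization $u+\ell>0$. Then $u>0$. Also $\bar\mu\ne0$, because $I(0)=-I(0)$. Define
$$
\kappa:=\frac{u}{u-\ell}>\frac12,\qquad w:=\Sigma^{-1}\bar\mu,\qquad \delta:=\|w\|_\Sigma>0,\qquad Z:=w^\top Y,
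$$
where $\|b\|_\Sigma:=\sqrt{b^\top\Sigma b}$ and $\kappa:=\infty$ if $u=\ell$. For $u>\ell$, note that $1-\kappa=-\ell/(u-\ell)$. The threshold rules based on $Z$ are $d_{w,c}:=\mathbf 1\{Z\ge c\}$ for $c\in\mathbb R$.

To each rule we attach two probabilities and their average:
$$
p(d):=\mathbb E_{\bar\mu}[d(Y)],\qquad q(d):=1-\mathbb E_{-\bar\mu}[d(Y)],\qquad A(d):=\frac{p(d)+q(d)}2 .
$$
Finally, for $x\in[0,1]$ let
$$
h(x):=\max\{u(1-x),\,-\ell x\}=\begin{cases}u(1-x),&x\le\kappa,\\ -\ell x,&x\ge\kappa.\end{cases} \tag{3.1}
$$
This function strictly decreases to the left of $\kappa$. If $\kappa<1$, or equivalently $\ell<0$, it strictly increases to the right of $\kappa$.

### 3.1 Ex-ante Robust Bayes Optimality

**Theorem 1 (AMQST, Theorem 1).** *Under Assumption 1, the following statements hold.*

*(i) If $\kappa\ge\Phi(\delta)$, then $d_{w,0}$ is the unique $\Gamma$-MMR optimal rule.*

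*In the remaining parts, suppose $\kappa<\Phi(\delta)$ and set $z:=\Phi^{-1}(\kappa)\in(0,\delta)$.*

*(ii) The $\Gamma$-MMR optimal rules are exactly those that satisfy*
$$
\mathbb E_{\bar\mu}[d(Y)]=\kappa\quad\text{and}\quad\mathbb E_{-\bar\mu}[d(Y)]=1-\kappa. \tag{3.2}
$$
*No rule $d_{w,c}$ is among them. They include all convex combinations of*
$$
\begin{aligned}
d^*_{\rm RT}&:=\Phi(Z/\tilde\sigma),\\
d^*_{\rm linear}&:=\min\Big\{1,\max\Big\{0,\frac{Z+\rho^*}{2\rho^*}\Big\}\Big\},\\
d^*_{\rm step}&:=\tfrac12+\beta^*(2d_{w,0}-1).
\end{aligned}
$$
*Here*
$$
\tilde\sigma:=\sqrt{\delta^4/z^2-\delta^2},\qquad \beta^*:=\frac{\kappa-1/2}{2\Phi(\delta)-1}\in\Big(0,\frac12\Big),
$$
*and $\rho^*$ is the unique $\rho>0$ such that*
$$
\int_0^1\Phi\Big(\frac{2\rho x-\rho-\delta^2}{\delta}\Big)dx=1-\kappa. \tag{3.3}
$$

*(iii) The function $c\mapsto\bar r(d_{w,c})$ is minimized exactly at $\pm c^*$, where $c^*:=\delta^2-\delta z>0$.*

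*(iv) Let $n>1$, and take any $\dot\mu\neq0$ with $\dot\mu^\top\Sigma^{-1}\bar\mu=0$. Put*
$$
s^*:=\frac{z^2}{\delta^2}\in(0,1),\qquad
\lambda:=\sqrt{\frac{1-s^*}{s^*}\cdot\frac{\delta^2}{\|\Sigma^{-1}\dot\mu\|_\Sigma^2}},\qquad
t^*:=\frac1{1\pm\lambda},
$$
*where the minus sign requires $\lambda\ne1$. Let $w_{t^*}:=\Sigma^{-1}\big(t^*\bar\mu+(1-t^*)\dot\mu\big)$. If $t^*>0$, as is always the case with the plus sign, then $\mathbf 1\{w_{t^*}^\top Y\ge0\}$ is $\Gamma$-MMR optimal. In particular, it is best among all linear threshold rules. If $t^*<0$, this rule is not optimal, but $\mathbf 1\{-w_{t^*}^\top Y\ge0\}$ is.*

The reason for the two regimes is short. By Lemma B.1,
$$
\bar r(d)=\tfrac12\big[h(p(d))+h(q(d))\big], \tag{3.4}
$$
so the planner would like both $p$ and $q$ to equal $\kappa$. By Lemma B.2, their average cannot exceed $\Phi(\delta)$, the value at $d_{w,0}$. If $\kappa\ge\Phi(\delta)$, she does best by using $d_{w,0}$. Otherwise $d_{w,0}$ overshoots, and each optimal rule in (ii) and (iv) dilutes it until $p=q=\kappa$. In both regimes the optimal value is $u(1-\min\{\kappa,\Phi(\delta)\})$.

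AMQST state part (iv) for both signs without the condition $t^*>0$. Their derivation squares an equation and thereby loses a sign. To see that the condition matters, take Example 1 with $n=2$, $\Sigma=I_2$, $k=4$, $\bar\mu=(1,0)^\top$, and $\dot\mu=(0,1)^\top$. Then $\kappa=5/8<\Phi(1)$ and $\lambda\approx2.97$, so the minus sign gives $t^*\approx-0.51$. The resulting rule has worst-case regret $h(3/8)=25/8$, while the optimum is $h(5/8)=15/8$. Their conclusion that an optimal linear threshold rule exists whenever $n>1$ is unaffected.

### 3.2 Ex-post Robust Bayes Optimality

**Theorem 2 (AMQST, Theorem 2).** *Under Assumption 1, let $\bar a:=\min\{\kappa,1\}$.*

*(i) The unique $\Gamma$-PER optimal rule is $d^*_{\rm PER}:=\bar a\,\mathbf 1\{Z\ge0\}+(1-\bar a)\,\mathbf 1\{Z<0\}$. It is randomized if $\ell<0$ and equals $d_{w,0}$ otherwise.*

*(ii) If randomization is ruled out, the unique $\Gamma$-PER optimal rule is $d_{w,0}$.*

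Together, the theorems determine when the two criteria agree.

**Corollary 1 (AMQST, Corollary 3).** *With randomization, the two criteria share an optimal rule exactly when $\ell\ge0$. Without randomization, they share one exactly when $\kappa\ge\Phi(\delta)$. In either case a shared rule is uniquely optimal under both.*

## 4 Conclusion

Under a two-point prior on the identified parameter, a rule matters only through two probabilities, and worst-case regret can be minimized by inspecting them. The lower bounds and their equality cases give optimality, uniqueness, and necessity together, so Nature's equilibrium strategy is never needed.

The simplification depends on the two-point prior. With a richer prior, the criterion involves $\mathbb E_\mu[d(Y)]$ across the whole support, and one likelihood ratio comparison no longer suffices. We do not address AMQST's conjectures about that case.

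## Appendix A: Proofs of Main Results

Under mean $\pm\bar\mu$ we have $Z\sim N(\pm\delta^2,\delta^2)$, so
$$
p(d_{w,c})=\Phi(\delta-c/\delta),\qquad q(d_{w,c})=\Phi(\delta+c/\delta). \tag{A.1}
$$
Call a rule *symmetric* if $d(-y)=1-d(y)$ a.e. Such a rule has $q(d)=\mathbb E_{-\bar\mu}[d(-Y)]=p(d)$.

### A.1 Proof of Theorem 1

#### A.1.1 Statement (i)

For every rule $d$,
$$
\bar r(d)\ \ge\ u\big(1-A(d)\big)\ \ge\ u\big(1-A(d_{w,0})\big)\ =\ \bar r(d_{w,0}).
$$
The first inequality combines (3.4) with $h(x)\ge u(1-x)$. The second is Lemma B.2 with $d'=d_{w,0}$, and it is strict unless $d=d_{w,0}$ a.e. The equality holds by (3.1) and (3.4), because $p(d_{w,0})=q(d_{w,0})=\Phi(\delta)\le\kappa$.

#### A.1.2 Statement (ii)

From here on $1/2<\kappa<\Phi(\delta)$. This gives the stated ranges of $z$, $\beta^*$, $c^*$, and $s^*$, as well as $\tilde\sigma>0$. It also gives $\ell<0$, so $\kappa$ is the unique minimizer of $h$.

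**Step 1: The characterization.** By (3.4), $\bar r(d)\ge h(\kappa)$, with equality exactly when $p(d)=q(d)=\kappa$, which is (3.2). The bound is attained, since $d^*_{\rm step}$ is symmetric and
$$
p(d^*_{\rm step})=\tfrac12+\beta^*\big(2\Phi(\delta)-1\big)=\kappa .
$$
Hence (3.2) characterizes the optimal rules. Being affine in $d$, it is preserved by convex combinations. It fails for $d_{w,c}$, because one of the two numbers in (A.1) is at least $\Phi(\delta)>\kappa$.

The other two rules are symmetric, so it remains to check that they have $p=\kappa$.

**Step 2: The Gaussian rule.** As in AMQST, write $d^*_{\rm RT}(Y)=\Pr(Z+\xi\ge0\mid Y)$, where $\xi\sim N(0,\tilde\sigma^2)$ is independent of $Y$. Under $\bar\mu$, the sum $Z+\xi$ is normal with mean $\delta^2$ and variance $\delta^2+\tilde\sigma^2=\delta^4/z^2$. Therefore
$$
p(d^*_{\rm RT})={\Pr}_{\bar\mu}(Z+\xi\ge0)=\Phi(z)=\kappa. \tag{A.2}
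$$

**Step 3: The piecewise linear rule.** For $\rho>0$, consider the symmetric rule
$$
d_\rho:=\min\Big\{1,\max\Big\{0,\frac{Z+\rho}{2\rho}\Big\}\Big\}=\int_0^1 d_{w,\,2\rho x-\rho}\,dx .
$$
By (A.1) and Fubini's theorem, equation (3.3) says that $p(d_\rho)=\kappa$. Raising $\rho$ moves $d_\rho$ pointwise toward $1/2$: down where $Z>0$ and up where $Z<0$, strictly so on $\{0<|Z|<\rho\}$. Thus $p(d_\rho)=A(d_\rho)$ strictly decreases in $\rho$ by Lemma B.2. By bounded convergence it is continuous, with limits $\Phi(\delta)$ as $\rho\downarrow0$ and $1/2$ as $\rho\to\infty$. It therefore equals $\kappa$ at exactly one $\rho^*>0$.

#### A.1.3 Statement (iii)

Replacing $c$ by $-c$ swaps $p$ and $q$ in (A.1) and leaves (3.4) unchanged, so take $c\ge0$. As $c$ grows from $0$, $q$ rises from $\Phi(\delta)>\kappa$. Meanwhile $p$ falls from $\Phi(\delta)$ and passes $\kappa$ at $c=c^*$.

On $[0,c^*]$ both are at least $\kappa$, so $\bar r(d_{w,c})=|\ell|\,A(d_{w,c})$. This strictly decreases in $c$ by Lemma B.2, since raising a nonnegative threshold lowers the rule on part of $\{Z>0\}$ and leaves it unchanged on $\{Z<0\}$. On $[c^*,\infty)$ both $p$ and $q$ move away from $\kappa$, so $\bar r(d_{w,c})$ strictly increases. The minimizers are thus exactly $\pm c^*$.

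#### A.1.4 Statement (iv)

Since $(1-t^*)/t^*=\pm\lambda$,
$$
w_{t^*}^\top Y=t^*(Z+\xi),\qquad\text{where now }\ \xi:=\pm\lambda\,\dot\mu^\top\Sigma^{-1}Y .
$$
Under $\bar\mu$, the pair $(Z,\xi)$ is jointly normal. The mean of $\xi$ and its covariance with $Z$ both equal $\pm\lambda\,\dot\mu^\top\Sigma^{-1}\bar\mu=0$. Its variance is
$$
\lambda^2\|\Sigma^{-1}\dot\mu\|_\Sigma^2=\delta^2(1/s^*-1)=\tilde\sigma^2 .
$$
So $(Z,\xi)$ has the same law as in Step 2. By (A.2), the symmetric rule $\mathbf 1\{Z+\xi\ge0\}$ has $p=q=\kappa$ and is optimal.

This rule is $\mathbf 1\{w_{t^*}^\top Y\ge0\}$ if $t^*>0$, and $\mathbf 1\{-w_{t^*}^\top Y\ge0\}$ if $t^*<0$. In the second case, $\mathbf 1\{w_{t^*}^\top Y\ge0\}$ has $p=1-\kappa\ne\kappa$ and is not optimal. ∎

### A.2 Proof of Theorem 2

Let $\eta=1/(1+e^{-2w^\top y})$ be the posterior probability that $m(\theta)=\bar\mu$. By Lemma B.1,
$$
V_y(a)=\eta\,h(a)+(1-\eta)\,h(1-a).
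$$
This expression is invariant under $(\eta,a)\mapsto(1-\eta,1-a)$. It therefore suffices to treat $w^\top y\ge0$, that is, $\eta\ge1/2$. The case $\eta=1/2$ occurs on a null set and does not affect uniqueness.

**(i)** We have $V_y(a)\ge u[\eta-(2\eta-1)a]$, with equality at $a=\bar a$ because $1-\bar a<\bar a\le\kappa$. So $a<\bar a$ implies $V_y(a)\ge V_y(\bar a)$, strictly if $\eta>1/2$. If $a>\bar a$, then $\bar a=\kappa$, and (3.1) gives both $h(a)>h(\bar a)$ and $h(1-a)>h(1-\bar a)$.

**(ii)** We have $V_y(0)-V_y(1)=(2\eta-1)\big(h(0)-h(1)\big)$, and $h(0)=u>\max\{0,-\ell\}=h(1)$. ∎

### A.3 Proof of Corollary 1

Suppose randomization is allowed. If $\ell\ge0$, then $\kappa\ge1$ and both criteria uniquely select $d_{w,0}$. If $\ell<0$, then $d^*_{\rm PER}\ne d_{w,0}$ and
$$
p(d^*_{\rm PER})=\tfrac12+(\kappa-\tfrac12)\big(2\Phi(\delta)-1\big)<\kappa .
$$
So $d^*_{\rm PER}$ is not $\Gamma$-MMR optimal in either regime of Theorem 1.

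Without randomization, the ex-post rule is $d_{w,0}$. If $\kappa\ge\Phi(\delta)$, it is uniquely optimal ex ante by Theorem 1(i). Otherwise the non-randomized rule $d_{w,c^*}$ does strictly better by Theorem 1(iii). ∎

## Appendix B: Technical Lemmas

**Lemma B.1.** *Equation (3.4) holds for every rule. Moreover, $V_y(a)=\eta h(a)+(1-\eta)h(1-a)$, where $\eta$ is the posterior probability that $m(\theta)=\bar\mu$ given $Y=y$.*

*Proof.* Fix $x\in[0,1]$. Taking the supremum of each term of the maximum in (2.1) gives $\sup_{m(\theta)=\bar\mu}L(x,\theta)=h(x)$. By Assumption 1, the map $\theta\mapsto-\theta$ exchanges the sets $\{m(\theta)=\pm\bar\mu\}$, and $L(x,-\theta)=L(1-x,\theta)$. Hence $\sup_{m(\theta)=-\bar\mu}L(x,\theta)=h(1-x)$.

The conditional priors on these two sets can be chosen separately and may be point masses. With (2.2), this gives (3.4). The likelihood depends on $\theta$ only through $m(\theta)$, so conditioning on $Y=y$ leaves the conditional priors unchanged and replaces the weights $(\frac12,\frac12)$ by $(\eta,1-\eta)$. This gives the formula for $V_y$. ∎

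**Lemma B.2 (Neyman–Pearson comparison).** *If two rules satisfy $d'\ge d$ on $\{w^\top y>0\}$ and $d'\le d$ on $\{w^\top y<0\}$, then $A(d')\ge A(d)$. The inequality is strict unless $d'=d$ a.e.*

*Proof.* Let $f_\pm$ be the density of $N(\pm\bar\mu,\Sigma)$. Then
$$
A(d')-A(d)=\frac12\int\big(d'(y)-d(y)\big)\big(f_+(y)-f_-(y)\big)\,dy .
$$
Since $f_+(y)/f_-(y)=e^{2w^\top y}$, the second factor has the sign of $w^\top y$. The integrand is therefore nonnegative. Off the null set $\{w^\top y=0\}$, it vanishes only where $d'=d$. ∎
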